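# THE PRICE OF RANDOM NODES IN HIGH-ORDER MONTE CARLO INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integration over an interval by optimally weighted, independent, uniformly distributed nodes is considered. For Sobolev classes $W_p^s$, $1<p\le\infty$, we show that the asymptotic ratio of the numbers of random and equidistant nodes needed for the same accuracy has a finite limit as $s\to\infty$, and we determine this limit. For repeatedly integrated Brownian motion it is approximately $5.25$. For periodic processes with spectrum $\exp(-c|j|^a)$, $0<a<1$, we find the exact logarithmic asymptotics of every positive moment of the error. All the constants are obtained from power means of one explicit family of functions, which solve a free boundary problem.

**Key words.** weighted Monte Carlo integration, random processes, optimal weights, large deviations, obstacle problem

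**AMS subject classifications.** 65D30, 65C05, 60G12, 41A55, 31A15

## 1. Introduction, main results, and discussion

A weighted Monte Carlo rule estimates $I(f)=\int_0^1f(t)\,dt$ by

$$I_n(f)=\sum_{i=1}^n w_i f(U_i),\tag{1.1}$$

where $U_1,\dots,U_n$ are independent and uniform on $[0,1]$ and the real weights $w_i$ may depend on the whole sample. Yakowitz, Krimmel, and Szidarovszky [16] showed that trapezoidal weights greatly improve on the plain average. Masry and Cambanis [10] found the asymptotic constant of that rule. They deduced that, for stationary processes with one quadratic-mean derivative, it needs at least $\sqrt6\approx2.45$ times as many random nodes as equidistant ones. They also suggested that rules of higher order should attain correspondingly higher rates.

The attainable rates are now known, as part of the study of random information surveyed in [5]. With optimal weights, the worst-case error on $W_p^s$, $p>1$, has order $n^{-s}$ (Krieg and Sonnleitner [8]). The root-mean-square error for a fixed integrand has minimax order $n^{-s-1/2}$ when $p\ge2$ (Krieg, Novak, and Sonnleitner [7]). For kernel quadrature see [1] and [9, Thm. 5.7].

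These results leave the dependence of the constants on $s$ undetermined, and so they do not say how many more nodes a random sample needs. The $s$th moment of a normalized spacing is about $s!$, so it is not even evident that this factor stays bounded as $s$ grows. In this paper we find its limit, and we solve the corresponding problem for a family of infinitely differentiable processes.

For $q>0$ put

$$k_q(\theta)=4\sum_{j=1,3,5,\dots}\frac{\sin j\theta}{j+q},\qquad 0<\theta<\pi.\tag{1.2}$$

We shall see that $0<\inf k_q\le k_q<\pi$. Our constants are the means

$$\sigma(q,0)=\exp\Big\{\frac1\pi\int_0^\pi\log k_q\,d\theta\Big\},\qquad \sigma(q,a)=\Big\{\frac1\pi\int_0^\pi k_q^a\,d\theta\Big\}^{1/a},\quad 0<a<1.\tag{1.3}$$

For integers $n\ge s\ge1$, the error of the best weights for a given sample is

$$e_n(s,p)=\inf_w\ \sup\{|I(f)-I_n(f)|:\ f\in W_p^s[0,1],\ \|f^{(s)}\|_p\le1\}.$$

**THEOREM 1.** *Let $1<p\le\infty$ and $1/p+1/q=1$. For each $s$ there is a finite constant $c_{s,p}$ such that $[n^se_n(s,p)]^q\to c_{s,p}^q$ in mean as $n\to\infty$. Moreover,*

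$$\lim_{s\to\infty}c_{s,p}^{1/s}=\frac1{\sigma(q,0)}.\tag{1.4}$$

For equidistant nodes, and also for the best nodes, the constant corresponding to $c_{s,p}$ is $d_{s,p}=\min_c\|B_s/s!-c\|_q$, where $B_s$ is the Bernoulli polynomial. The lower bound follows from the optimality of the rectangle rule on periodic classes [17], and the upper bound from end corrections of Gregory type. For $p=2$ see [2], [13]. The Fourier series of $B_s$ gives $d_{s,p}^{1/s}\to1/(2\pi)$. The asymptotic ratio of sample sizes for equal accuracy is $\kappa_{s,p}=(c_{s,p}/d_{s,p})^{1/s}$, and hence

$$\lim_{s\to\infty}\kappa_{s,p}=\frac{2\pi}{\sigma(q,0)}.\tag{1.5}$$

Now let $X$ be a centered, measurable, mean-square continuous process independent of the sample, with reproducing kernel Hilbert space $\mathcal H$. Put

$$e_n^2(X)=\inf_wE\{[I(X)-I_n(X)]^2\mid U_1,\dots,U_n\}.$$

We say that $X$ has *order $s$* if $\mathcal H\subset W_2^s$, if $\mathcal H$ contains all functions of $W_2^s$ that vanish near both endpoints, and if

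$$\big|\,\|f\|_{\mathcal H}-\|f^{(s)}\|_2\big|\le C\max_{j<s}\|f^{(j)}\|_\infty,\qquad f\in\mathcal H.\tag{1.6}$$

The $(s-1)$-fold integral of Brownian motion has order $s$. After normalization, so does every stationary continuous-time autoregression of order $s$. This includes the Matérn process of index $s-\frac12$.

**COROLLARY.** *If $X$ has order $s$, then $n^{2s}e_n^2(X)\to c_{s,2}^2$ in mean.*

The constant for $q=2$ also governs the setting of [16], in which the integrand is fixed and the error is averaged over the sample. Let

$$r_n^2(s)=\inf_w\ \sup_{\|f^{(s)}\|_\infty\le1}E[I(f)-I_n(f)]^2,$$

the infimum being over measurable weights.

**THEOREM 2.** *As $s\to\infty$, both $\{\liminf_n n^{s+1/2}r_n(s)\}^{1/s}$ and $\{\limsup_n n^{s+1/2}r_n(s)\}^{1/s}$ tend to $1/\sigma(2,0)$.*

The last result concerns a single process and involves no iterated limit.

**THEOREM 3.** *Let $X$ have covariance $\sum_{j\in\mathbb Z}\lambda_je^{2\pi ij(t-u)}$, where $\lambda_j=\lambda_{-j}>0$ and $\log\lambda_j\sim-2\beta|2\pi j|^a$ for some $\beta>0$ and $0<a<1$. Then for every $q>0$, as $n\to\infty$,*

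$$\log\{Ee_n^q(X)\}^{1/q}\sim-\beta\,[\sigma(q,a)\,n]^a.\tag{1.7}$$

For the nodes $i/n$ the least squared error is $\lambda_0\Lambda/(\lambda_0+\Lambda)$, with $\Lambda=\sum_{m\ne0}\lambda_{mn}$. The logarithm of the error is then asymptotic to $-\beta(2\pi n)^a$, so the ratio of sample sizes is $2\pi/\sigma(q,a)$.

The errors come from stretches where the sample is thin. In Theorem 1 a large sample contains many such stretches, and the constant describes a typical sample. In Theorem 3 the moments are governed by rare samples. Single gaps do not account for the answer: functions supported between consecutive nodes give $c_{s,2}^2\ge(s!)^2/(2s)!$, which yields only the ratio $\pi$. The extremal stretch has relative density $|w(x)|^q$, where $w$ maps a certain planar domain conformally onto the unit disc.

Our results are confined to one dimension and to uniform sampling. They determine exponential rates, and not the values of $c_{s,p}$ for finite $s$.

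The proofs use Dyn'kin's pseudoanalytic extension [4], and superharmonic majorants in the manner of Koosis [6]. Treating the node density as an upper constraint on a Riesz measure goes back to Rakhmanov [12]. The auxiliary function in the proof of Lemma 2 was suggested by the subordination maps of free probability [3].

*Example.* For the mean-square error the series (1.2) sums to

$$k_2(\theta)=\pi\cos2\theta+4\sin\theta+2\sin2\theta\,\log\tan(\theta/2),$$

and its arithmetic mean is $4/\pi$. Power means increase with the exponent, so for $q=2$ the ratio in Theorem 3 lies between $\pi^2/2$ and $2\pi/\sigma(2,0)$ for every $a$. Table 1 gives values obtained by numerical evaluation of (1.3). For comparison, $\kappa_{1,\infty}=2$ and $\kappa_{1,2}=\sqrt6$.

TABLE 1. *Number of random nodes needed per equidistant node.*

| Problem | $(q,a)$ | $\sigma(q,a)$ | $2\pi/\sigma(q,a)$ |
|---|---|---|---|
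| Worst case on $W_\infty^s$, $s\to\infty$ | $(1,0)$ | 1.722 | 3.65 |
| Processes of order $s\to\infty$ | $(2,0)$ | 1.197 | 5.25 |
| Theorem 3, mean square | $(2,\frac12)$ | 1.233 | 5.10 |
| Theorem 3, mean square, $a\uparrow1$ | $(2,1-)$ | $4/\pi$ | 4.93 |

## 2. The extremal problem

In this section we solve the deterministic problem that produces (1.3). Fix $q>0$ and $0\le a<1$. Let $\varphi(\omega)=\omega^a/a$ if $a>0$, and $\varphi(\omega)=\log\omega$ if $a=0$. Put $\Phi=\varphi(\sigma(q,a))$ and

$$\Gamma(y)=\inf_{\omega>0}\{\omega y-\varphi(\omega)\},\qquad y>0.$$

Thus $\Gamma(y)=1+\log y$ if $a=0$, and $\Gamma(y)=(1-1/a)y^{-a/(1-a)}$ otherwise. The function $\Gamma$ is concave, $\Gamma'(y)=y^{-1/(1-a)}$, and

$$\Gamma(y)-\omega y\le-\varphi(\omega),\quad\text{with equality when }y=\omega^{a-1}.\tag{2.1}$$

We work in the strip $\Sigma=\{\zeta=\xi+i\eta:|\eta|<\pi/2\}$. Its Green function with pole at a real point $u$ is $g(\zeta-u)$, where $g(\zeta)=-\log|\tanh(\zeta/2)|$. The bounded harmonic function with values $F(\xi)$ on both edges equals

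$$\langle F\rangle=\frac1\pi\int F(\xi)\operatorname{sech}\xi\,d\xi$$

at the origin. Integrals without limits are over $\mathbb R$.

A *profile* is a measurable function $\rho:\mathbb R\to[0,1]$ for which $k=\rho*\operatorname{sech}$ has a positive infimum. Clearly $k\le\pi$. With a profile we associate

$$v=k^{a-1},\qquad z(\zeta)=\frac1\pi\int v(u)\,[\tanh(\zeta-u)+\tanh u]\,du,\quad\zeta\in\Sigma.\tag{2.2}$$

The function $z$ is real on $\mathbb R$, where $\frac2\pi\inf v\le z'\le\frac2\pi\sup v$, and $z(0)=0$. Its imaginary part is the Poisson integral with boundary values $\pm v$ on $\eta=\pm\pi/2$. Let $h(t)=1-t+t\log t$ be the Poisson rate function, and define

$$W(\rho)=q\langle\Gamma(v)\rangle-\int[qg\rho+h(\rho)]\,z'\,d\xi.\tag{2.3}$$

**LEMMA 1.** *Every profile satisfies $W(\rho)\le-q\Phi$. Equality holds for $\rho_q(\xi)=|\tanh(\xi/2)|^q$.*

*Proof.* Set $\cos\theta=\tanh\xi$ and $w=\tanh(u/2)$. Then $|d\theta|=\operatorname{sech}\xi\,d\xi$ and

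$$\operatorname{sech}(\xi-u)\,du=\frac{2\sin\theta\,dw}{1-2w\cos\theta+w^2}=2\sum_{j\ge1}w^{j-1}\sin j\theta\,dw.$$

Hence $\rho_q*\operatorname{sech}$ is the function $k_q$ of (1.2), regarded as a function of $\xi$. This gives the bounds on $k_q$ stated in §1, and $\Phi=\langle\varphi(k_q)\rangle$.

We have $\rho_q'(\xi)=q\rho_q(\xi)/\sinh\xi$. The primitive of $\operatorname{sech}^2(\xi-u)$ that vanishes at $\xi=0$ is $\sinh\xi\,\operatorname{sech}u\,\operatorname{sech}(\xi-u)$. Integration by parts therefore gives

$$\int[1-\rho_q(\xi)]\operatorname{sech}^2(\xi-u)\,d\xi=q\,k_q(u)\operatorname{sech}u.$$

It follows that $\int(1-\rho_q)z'\,d\xi=q\langle vk_q\rangle$ for the functions $v,z$ of any profile.

The minimum of $qgt+h(t)$ over $t\in[0,1]$ is $1-\rho_q$, attained at $t=e^{-qg}=\rho_q$. By (2.1),

$$W(\rho)\le q\langle\Gamma(v)-vk_q\rangle\le-q\langle\varphi(k_q)\rangle.$$

Both inequalities are equalities for $\rho=\rho_q$. □

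We next attach to a profile a majorant of $\Gamma$. Points of the image plane are written $x+iy$.

**LEMMA 2.** *Let $\rho$ be a Lipschitz profile. Then $z'$ is bounded, and $z$ maps $\Sigma$ conformally onto a domain $D$ lying between two smooth graphs over $\mathbb R$. Put $\mu=\rho\circ z^{-1}$ on $\mathbb R$. There is a continuous function $\Psi$ on $\mathbb C$ with the following properties.*

(i) *$\Psi(x+iy)\ge\max\{\Gamma(|y|),-\varphi(\pi)\}$, where $\Gamma(0)=-\infty$.*

(ii) *$\Delta\Psi\le2\pi\mu$, with equality in $D$. Here $\mu$ stands for the measure $\mu(x)\,dx$ on $\mathbb R$.*

(iii) *In $D$ we have $\Psi=H-\int G(\cdot,x)\mu(x)\,dx$, where $G$ is the Green function of $D$ and $H$ is the bounded harmonic function equal to $\Gamma(|y|)$ on $\partial D$. In particular,*

$$q\Psi(0)-\int h(\mu)\,dx=W(\rho).\tag{2.4}$$

(iv) *If $\rho$ is even and nondecreasing on $[0,\infty)$, then $\Psi(x)\le\Psi(0)$ for real $x$.*

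*Every Lipschitz function $\mu$ with $0<\inf\mu\le\mu\le1$ arises in this way.*

*Proof.* The function $v$ extends holomorphically and boundedly to a thin strip about $\mathbb R$. Shifting the contour in (2.2) shows that $z'$ is holomorphic and bounded on a strip slightly wider than $\Sigma$. In particular $\operatorname{Re}z\to\pm\infty$ uniformly as $\xi\to\pm\infty$.

For $0<\eta<\pi$ define

$$M(\zeta)=i\int\frac{\rho(u)\,du}{\sinh(\zeta-u)}.$$

The real part of the kernel is positive and has integral $\pi$, so $0<\operatorname{Re}M\le\pi$. On $\eta=\pi/2$ we have $M=k$. Since $\rho$ is Lipschitz, $M$ is bounded and continuous on $0\le\eta\le\pi/2$, with

$$M(\xi)=\pi\rho(\xi)+i\int_0^\infty\frac{\rho(\xi-u)-\rho(\xi+u)}{\sinh u}\,du.\tag{2.5}$$

Consider $t=z-iM^{a-1}$ on $0<\eta\le\pi/2$. Since $\operatorname{Re}M^{a-1}>0$, the harmonic function $\operatorname{Im}t$ is bounded above and has nonpositive upper limits on $\eta=0$. Its limit there is negative wherever $\rho>0$. It vanishes on $\eta=\pi/2$. The maximum principle gives

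$$\operatorname{Im}z<\operatorname{Re}M^{a-1}\le(\operatorname{Re}M)^{a-1},\qquad0<\eta<\pi/2.\tag{2.6}$$

On the upper edge, Hopf's lemma gives $\partial_\xi\operatorname{Re}z=\partial_\xi\operatorname{Re}t=\partial_\eta\operatorname{Im}t>0$. Thus the two edges are mapped bijectively onto two graphs, symmetric about $\mathbb R$. By the argument principle, $z$ maps $\Sigma$ conformally onto the domain between them.

In the upper half of $D$ define a harmonic function $\Psi$ by $\Psi_y+i\Psi_x=M\circ z^{-1}$. On the upper boundary curve its gradient is $(0,k)=(0,\Gamma'(y))$. We may therefore choose the additive constant so that $\Psi=\Gamma(y)$ on that curve. Put $\Psi=\Gamma(y)$ above the curve, and extend $\Psi$ evenly in $y$. Then $\Psi$ is $C^1$ off the real axis, and $\Psi_y$ jumps by $2\pi\mu$ across the axis. As $\Gamma$ is concave, (ii) follows.

By (2.6), $\Psi_y<\Gamma'(y)$ in the upper half of $D$. Integrating downward from the boundary gives $\Psi\ge\Gamma(y)$. Also $0\le\Psi_y\le\pi$ throughout the upper half-plane. With $y_*=\pi^{a-1}$ we get

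$$\Psi(x+iy)\ge\Psi(x)\ge\Gamma(y_*)-\pi y_*=-\varphi(\pi),$$

which proves (i). The two sides of the representation in (iii) are bounded and have the same Laplacian and boundary values, so they agree. Evaluation at $0$ gives (2.4). Under the hypothesis of (iv), formula (2.5) shows that $x\Psi_x(x)\le0$.

Finally let $\mu$ be given, with $m=\inf\mu>0$. Consider the real functions $x(\xi)$ with $x(0)=0$ whose difference quotients lie in $[\frac2\pi\pi^{a-1},\frac2\pi(\pi m)^{a-1}]$. They form a convex set which is compact under locally uniform convergence. Send $x(\cdot)$ to the function $z|_{\mathbb R}$ belonging to the profile $\mu\circ x$. This map preserves the set, and it is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point, and $\rho=\mu\circ x$ is the required profile. □

## 3. The local upper bound

In this section and the next, $s$ is a large real parameter and $\ell=n/s$. The *nodes* are the points $\ell U_i$, extended with period $\ell$. They have mean density $s$. Constants $C,c>0$ may depend on $\varepsilon$ and the other fixed parameters, but not on $s$ or $n$. The constant implied by $O(\varepsilon)$ depends only on $a$ and $q$.

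We first record a comparison with the Poisson process of intensity $s$. Take a fixed interval of length at most $\ell/2$, and let $\lambda$ be $s$ times its length. At a configuration of $N\le n$ points, the law of the nodes in this interval has density

$$e^\lambda(1-\lambda/n)^{n-N}\prod_{i<N}(1-i/n)=\frac{P\{\mathrm{Poi}(n-\lambda)=n-N\}}{P\{\mathrm{Poi}(n)=n\}}\tag{3.1}$$

with respect to the Poisson law. This is bounded above by an absolute constant. It is at least $e^{-Cs/\ell}$ when $N\le\lambda$.

The residues of the following function serve as weights for recovering a function value at $0$.

**PROPOSITION 1.** *Let $0<\varepsilon<1$, $Y\ge1$, and $A\ge0$. There is $R\ge Y$ such that the following holds for all sufficiently large $s$ and $\ell$. Almost surely there is a function $S$, meromorphic near $Q=\{|x|\le R+\varepsilon,\ |y|\le Y\}$, whose poles are simple and lie at $0$ and at nodes in $[-R,R]$. Its residue at $0$ is $1$, and*

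$$|S(x+iy)|\le V|y|e^{-s\Gamma(|y|)}\quad\text{in }Q\setminus\mathbb R,\tag{3.2a}$$

$$|S(x+iy)|\le Ve^{-As}\quad\text{on the vertical sides of }Q.\tag{3.2b}$$

*Here $V$ is a function of the nodes in $[-R,R]$, and $EV^q\le e^{qs(-\Phi+O(\varepsilon))}$.*

*Proof.* Put $\gamma=\varepsilon/Y^2$, and choose an integer $R\ge Y$ with $\gamma R^2\ge A+\varphi(\pi)$. Divide $[-R,R]$ into blocks of length $\delta$, where $1/\delta$ is an integer that is large in terms of the preceding parameters.

*The density.* Suppose block $j$ contains $N_j$ nodes. Let $\mu_j$ be the largest multiple of $\delta$ in $[0,1]$ with $\mu_j\delta s\le N_j$. Let $\bar\mu$ equal $\mu_j$ on block $j$ and $0$ off $[-R,R]$. The possible functions $\bar\mu$ form a finite set independent of $s$. By (3.1) and Chernoff's bound, each has probability at most

$$C\exp\Big\{-s\delta\sum_jh(\min(\mu_j+\delta,1))\Big\}\le C\exp\Big\{-s\int_{-R}^Rh(\bar\mu)\,dx+\varepsilon s\Big\}.\tag{3.3}$$

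Fix $\bar\mu$, and write $L_\nu(z)=\int\log|z-u|\,d\nu(u)$ for the potential of a measure $\nu$. Let $J=[-R-2\varepsilon,R+2\varepsilon]$. Choose a positive Lipschitz function $\mu\le1$, equal to $1$ off $J$, and so close to $\bar\mu$ in $L^2(J)$ that

$$|L_{\mu1_J}-L_{\bar\mu}|\le\varepsilon\ \text{ on }Q,\qquad\int h(\mu)\,dx\le\int_{-R}^Rh(\bar\mu)\,dx+5\varepsilon.\tag{3.4}$$

Let $\Psi$ be the function that Lemma 2 provides for this $\mu$.

*The poles.* Retain $\lceil\mu_j\delta s\rceil$ nodes in block $j$, and let $\Pi$ be the monic polynomial with these zeros. At points of $Q$ at distance at least $\sqrt\delta$ from $[-R,R]$,

$$|s^{-1}\log|\Pi|-L_{\bar\mu}|\le2R\sqrt\delta+C/s,$$

because moving a zero within its block changes its logarithm by at most $\sqrt\delta$.

For $0<|y|<\sqrt\delta$, compare $\Pi(x+iy)$ with $\Pi(x+i\sqrt\delta)$. Each of the at most $3\delta s+3$ zeros in the three nearest blocks contributes a ratio of modulus at least $|y|$. The other zeros together contribute at least

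$$\exp\Big\{-(s+1/\delta)\int_0^\infty\log(1+\delta/u^2)\,du\Big\}=\exp\{-\pi\sqrt\delta\,(s+1/\delta)\}.$$

Also $|\Pi(0)|\le|\Pi(i\sqrt\delta)|$, and $0\le\partial_yL_{\bar\mu}\le\pi$ for $y>0$. For small $\delta$ and large $s$ we conclude that

$$\Big|\frac{\Pi(0)}{\Pi(z)}\Big|\le\min(1,|y|)^{-3\delta s-3}\exp\{s[L_{\bar\mu}(0)-L_{\bar\mu}(z)+\varepsilon]\},\qquad z\in Q.\tag{3.5}$$

On the vertical sides the first factor can be omitted.

*The zeros.* By Lemma 2(ii), $u=L_{\mu1_J}-\Psi$ is continuous and subharmonic near $Q$, and harmonic near $0$. The Riesz decomposition on a slightly larger rectangle gives $u=L_\nu+\operatorname{Re}F$. Here $F$ is holomorphic, and $\nu$ is a finite positive measure whose compact support omits $0$.

Take monic polynomials with zeros in that support whose counting measures, divided by $s$, tend weakly to $\nu$. Their logarithmic moduli, divided by $s$, converge to $L_\nu(0)$ at $0$. By the principle of descent [15, §I.6] and the continuity of $L_\nu$ on $Q$, they are at most $L_\nu+o(1)$ uniformly on $Q$. Multiplying by $e^{sF}$ and normalizing, we obtain a holomorphic function $T$ with

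$$T(0)=1,\qquad|T|\le e^{s(u-u(0)+\varepsilon)}\ \text{ on }Q.$$

*The bounds.* Define

$$S(z)=\frac{\Pi(0)\,T(z)}{z\,\Pi(z)}\,e^{-s\gamma z^2}.$$

By (3.4) and (3.5), for large $s$,

$$|S(z)|\le|y|\min(1,|y|)^{-4\delta s}\exp\{s[\Psi(0)-\Psi(z)-\gamma x^2+O(\varepsilon)]\}.$$

On the vertical sides the factors before the exponential can be omitted. Then (3.2b) follows from $\Psi\ge-\varphi(\pi)$, with $V=e^{s(\Psi(0)+O(\varepsilon))}$.

For $y\le1$ we have $\Gamma(y)\le\Gamma(1)+\log y$. Hence $\Gamma(y)\le-\varphi(\pi)+\frac12\log y$ below some height that depends only on $a$. Treating heights below and above it separately, we see from Lemma 2(i) that, for small $\delta$,

$$\Psi(z)+4\delta\log\min(1,|y|)\ge\Gamma(|y|)-\varepsilon.$$

This proves (3.2a).

Finally, sum over the finitely many $\bar\mu$. By (3.3), (3.4), and (2.4), each contributes at most $Ce^{s(W(\rho)+O(\varepsilon))}$ to $EV^q$, where $\rho$ is its profile. Lemma 1 completes the proof. □

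## 4. The local lower bound

We now construct an analytic function that vanishes at all nodes and has a large integral.

**PROPOSITION 2.** *Let $0<\varepsilon<1$. There are $\gamma>0$ and a domain $D$ as in Lemma 2 with the following property. For all sufficiently large $s$ and $\ell$ there is a random function $f$, holomorphic in $D$, continuous on $\overline D$, real on $\mathbb R$, and zero at every node, such that $e^{s\gamma x^2}f$ is bounded in $D$,*

$$|f(x+iy)|\le\exp\{s[\Gamma(|y|)-\gamma x^2+\varepsilon]\}\quad\text{on }\partial D,\tag{4.1}$$

*and*

$$E\Big|\int f\,dx\Big|^q\ge e^{-qs(\Phi+O(\varepsilon))}.\tag{4.2}$$

*Proof.* For $0<\delta\le\frac14$, let $\rho$ be $(\rho_q-\delta)/(1-2\delta)$ truncated to $[0,1]$. This is an even Lipschitz profile, nondecreasing on $[0,\infty)$, with $h(\rho)\le1-\rho\le2(1-\rho_q)$. It tends uniformly to $\rho_q$ as $\delta\to0$. By dominated convergence and Lemma 1 we can fix $\delta$ so that $W(\rho)\ge-q\Phi-\varepsilon$.

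Take $D,\mu,\Psi,H,G$ from Lemma 2. The function $\mu$ vanishes on some interval $[-x_0,x_0]$ with $x_0>0$. For real arguments with $|x-x'|\ge1$ we have $G(x,x')\le Ce^{-c|x-x'|}$.

Let $\gamma=\varepsilon/\sup v^2$. Let $\widetilde H$ be holomorphic in $D$, real on $\mathbb R$, with real part $H$. Let $\zeta(z)$ be the inverse of the conformal map. With the product taken over all nodes $x_i$, put

$$f(z)=e^{s\widetilde H(z)-s\gamma z^2}\prod_i\operatorname{sgn}(x_i)\tanh\frac{\zeta(x_i)-\zeta(z)}2.$$

The product converges locally uniformly on $\overline D$ and has modulus at most $1$. Since the boundary data are smooth, $\widetilde H$ is continuous on $\overline D$. All assertions except (4.2) follow. On the real axis,

$$\log|f(x)|=s[H(x)-\gamma x^2]-\sum_iG(x,x_i).\tag{4.3}$$

Put $\varepsilon'=\min(\varepsilon,\gamma x_0^2/8)$. Choose $R_1>x_0$ with $\sup H-\gamma R_1^2\le\Psi(0)-8\varepsilon'$. Let $G^*(x')=\sup_{|x|\le R_1}G(x,x')$, and choose $R>R_1+1$ with $\int_{|x'|>R}G^*\,dx'\le\varepsilon'/8$.

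Divide $[-R,R]$ into short blocks having $\pm x_0$ among their endpoints. Let $\mathcal E_1$ be the event that each block contains exactly $\lfloor s\int_{\rm block}\mu\rfloor$ nodes. Stirling's formula, the convexity of $h$, and (3.1) give

$$P(\mathcal E_1)\ge\exp\Big\{-s\int h(\mu)\,dx-\varepsilon s\Big\}\tag{4.4}$$

for large $s$ and $\ell$. If the blocks are short enough and $s$ is large, then on $\mathcal E_1$ the difference

$$\frac1s\sum_{|x_i|\le R}G(x,x_i)-\int G(x,x')\mu(x')\,dx'$$

is at least $-\varepsilon'$ for $|x|\le R_1$, and at most $\varepsilon'$ for $|x|\le x_0/2$. For the first bound, truncate $G$ at a large constant and use uniform continuity. For the second, the singularity stays away from the nodes and from the support of $\mu$.

Let $\mathcal E_2$ be the event that $\sum_{|x_i|>R}G^*(x_i)\le\varepsilon's$. Given $\mathcal E_1$, the nodes outside the periodic translates of $[-R,R]$ have mean density at most $2s$. The nodes in the nontrivial translates contribute at most $Cse^{-c\ell}$ to the sum. Markov's inequality gives $P(\mathcal E_2\mid\mathcal E_1)\ge\frac12$ for large $\ell$.

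On $\mathcal E_1\cap\mathcal E_2$ the function $f$ is positive on $(-x_0,x_0)$. By (4.3) and Lemma 2(iii), it is at least $e^{s(\Psi(0)-3\varepsilon')}$ on a fixed neighborhood of $0$. By Lemma 2(iv) and the choice of $R_1$,

$$\int_{|x|\ge x_0}|f|\,dx\le Ce^{s(\Psi(0)-7\varepsilon')}.$$

Thus $\int f\,dx\ge e^{s(\Psi(0)-4\varepsilon)}$ on this event, for large $s$. Together with (4.4) and (2.4), this proves (4.2). □

## 5. The asymptotic constants

We use two standard facts; see [14]. For fixed nodes, the least worst-case error over a convex symmetric class is the supremum of $|I(f)|$ over the members of the class that vanish at the nodes. Also, $e_n(X)$ is this least error for the unit ball of $\mathcal H$. After rescaling to $[0,\ell]$, with $1/p+1/q=1$, the first fact reads

$$n^se_n(s,p)=\ell^{-1/q}\sup\Big\{\Big|\int_0^\ell f\,dx\Big|:\ \|f^{(s)}\|_{L^p(0,\ell)}\le s^s,\ f=0\text{ at the nodes}\Big\}.\tag{5.1}$$

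If $f\in W_1^s$ has $s$ zeros in an interval $J$, then Rolle's theorem and the interpolation remainder formula give

$$\max_J|f^{(j)}|\le\frac{|J|^{s-1-j}}{(s-1-j)!}\int_J|f^{(s)}|,\qquad0\le j<s.\tag{5.2}$$

Until the proof of Theorem 3, $s$ is an integer and $a=0$, so that $e^\Phi=\sigma(q,0)$.

**LEMMA 3.** *Let $q>0$ and $0<\varepsilon<1$. For all sufficiently large $s$ and $\ell$ there are random functions $K(x),r(x)\ge0$ such that every $f\in W_1^s[0,\ell]$ vanishing at the nodes satisfies*

$$|f(x)|\le s^{-s}K(x)\int_{|t-x|\le r(x)}|f^{(s)}(t)|\,dt,\tag{5.3}$$

*where $f^{(s)}$ is extended by zero, and*

$$\limsup_{n\to\infty}\frac1\ell\int_0^\ell E[K(1+r)^2]^q\,dx\le e^{qs(-\Phi+O(\varepsilon))}.\tag{5.4}$$

*Proof.* By (5.2) and $s^s/(s-1)!\le se^s$, we may always let $r$ be the distance from $x$ to the $s$th nearest node in $[0,\ell]$, and take $K=se^s(2r)^{s-1}$. A subinterval of length $t\ge1$ contains fewer than $s$ nodes with probability at most $e^{-s(t-1-\log t)}$. This crude choice therefore satisfies $E[K(1+r)^2]^{2q}\le C_0^s$, where $C_0$ depends only on $q$.

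Choose $L\ge1$ with $C_0e^{-(L-1-\log L)}\le e^{-2q\Phi}$. Apply Proposition 1 with $Y=L/\varepsilon$ and $A=1+\log(L+Y)$. Within distance $R+1$ of the endpoints we use the crude choice, which contributes nothing to the limit in (5.4).

For any other $x$, cover $[x-R-1,x+R+1]$ by a fixed number of its subintervals of length $L$. If one of them contains fewer than $s$ nodes, we again use the crude choice. By the Cauchy–Schwarz inequality, this event contributes at most $Ce^{-qs\Phi}$.

Otherwise translate $x$ to $0$. Put $m=\int_{-R-1}^{R+1}|f^{(s)}|$ and

$$F(x+iy)=\sum_{j<s}f^{(j)}(x)\frac{(iy)^j}{j!},\qquad\bar\partial F=\frac{f^{(s)}(x)(iy)^{s-1}}{2(s-1)!}.$$

By (5.2), $|F|\le m(L+Y)^{s-1}/(s-1)!$ on $Q$. Since $f$ vanishes at the nodes, the Cauchy–Green formula gives

$$f(0)=\frac1{2\pi i}\int_{\partial Q}FS\,dz-\frac1\pi\iint_QS\,\bar\partial F\,dx\,dy.$$

Here (3.2a) reads $|S|\le Ve^{-s}|y|^{1-s}$. The area integral and the vertical sides thus contribute at most $CVe^{-s}m/(s-1)!$. The horizontal sides contribute at most $(1+\varepsilon)^s$ times this amount. We may therefore take $K=Cse^{\varepsilon s}V$ and $r=R+1$, and Proposition 1 gives (5.4). □

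*Proof of Theorem 1.* We first show that $c_{s,p}$ exists, and then bound it from both sides.

*The limit in $n$.* Let $\tau_0=0,\tau_1,\dots$ be the partial sums of independent standard exponential variables. For $j-i>s$, let $Z_{i,j}$ be the supremum of $|\int_{\tau_i}^{\tau_j}f|^q$ over functions that vanish at $\tau_{i+1},\dots,\tau_{j-1}$ and satisfy $\|f^{(s)}\|_{L^p(\tau_i,\tau_j)}\le1$. By (5.2), $Z_{i,j}\le(\tau_j-\tau_i)^{sq+1}$. Hölder's inequality gives $Z_{i,k}\le Z_{i,j}+Z_{j,k}$.

Hence $EZ_{0,m}/m$ tends to its infimum, which we call $c_{s,p}^q$. Splitting into long blocks of fixed size and applying the law of large numbers gives $E(Z_{0,m}/m-c_{s,p}^q)^+\to0$. Thus $Z_{0,m}/m\to c_{s,p}^q$ in mean.

The ordered sample can be represented as $(\tau_i/\tau_{n+1})_{i\le n}$, which is independent of $\tau_{n+1}$. Then $e_n^q(s,p)=Z_{0,n+1}/\tau_{n+1}^{sq+1}$. It follows that $n^{sq}e_n^q(s,p)$ tends to $c_{s,p}^q$ in probability, and that its expectation has the same limit. The convergence therefore holds in mean.

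*The upper bound.* Integrate (5.3) over $x$, and use $1_{\{|u|\le r\}}\le(1+r)^2/(1+|u|)^2$ with $u=t-x$. Hölder's inequality in $x$ gives

$$\int_0^\ell|f|\,dx\le2s^{-s}\|K(1+r)^2\|_q\,\|f^{(s)}\|_p.$$

By (5.1) and (5.4), $c_{s,p}\le2e^{s(-\Phi+O(\varepsilon))}$ for large $s$.

*The lower bound.* Let $f$ be the function of Proposition 2. On $\partial D$ we have $|f|\le(e|y|)^se^{\varepsilon s-s\gamma x^2}$, and $|y|$ is bounded above and away from zero. For real $t$ we also have $|y|\le|z-t|$. Cauchy's formula on $\partial D$ gives, for large $s$,

$$|f^{(s)}(t)|+|f^{(s+1)}(t)|\le C(s+1)!\,e^{(1+\varepsilon)s}\int_{\partial D}\frac{e^{-x^2}\,|dz|}{|z-t|^2}\le\frac{s^se^{2\varepsilon s}}{1+t^2}.$$

For $b=1,\dots,\lfloor\ell\rfloor$, let $f_b$ be this function for the nodes translated by $-b$. Each $f_b$ satisfies (4.2). For real numbers $\alpha_b$ put

$$F(x)=\sum_b\alpha_b\sum_{m\in\mathbb Z}f_b(x-b-m\ell).$$

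This periodic function vanishes at the nodes. The centers $b+m\ell$ are at least $1$ apart, so

$$\|F^{(s)}\|_{L^p(0,\ell)}+\|F^{(s+1)}\|_{L^p(0,\ell)}\le Cs^se^{2\varepsilon s}\|\alpha\|_p,\qquad\int_0^\ell F=\sum_b\alpha_b\int f_b.\tag{5.5}$$

Optimizing over $\alpha$ in (5.1) gives

$$[n^se_n(s,p)]^q\ge c\,e^{-2q\varepsilon s}\,\frac1\ell\sum_b\Big|\int f_b\Big|^q.$$

By (4.2), $c_{s,p}\ge c\,e^{-s(\Phi+O(\varepsilon))}$. Let $s\to\infty$ and then $\varepsilon\to0$. □

*Proof of the Corollary.* Here $s$ is fixed and constants may depend on it. All spacings are at most $n^{-1/2}$ outside an event of probability at most $(n+1)e^{-\sqrt n}$. That event is negligible because the errors are bounded. Off it, (1.6) and (5.2) give $\|f\|_{\mathcal H}=(1+O(n^{-1/4}))\|f^{(s)}\|_2$ for all $f\in\mathcal H$ that vanish at the nodes. Hence $e_n(X)\le(1+o(1))e_n(s,2)$.

Conversely, let $f$ vanish at the nodes, with $\|f^{(s)}\|_2\le1$. At each end of $[0,1]$ form $m=\lfloor\sqrt n\rfloor$ successive groups $J$ of $s$ spacings. At each end, one group has $\int_J|f^{(s)}|^2\le1/m$. Multiply $f$ by a cutoff that vanishes near the endpoints, equals $1$ between these two groups, and on each of them is a rescaled copy of a fixed smooth transition.

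The product lies in $\mathcal H$, and by (5.2) its norm is at most $1+O(n^{-1/4})$. The integral changes by at most $(\sum_J|J|^{2s+1})^{1/2}$, whose second moment is $O(mn^{-2s-1})=o(n^{-2s})$. The assertion now follows from Theorem 1. □

*Proof of Theorem 2.* Take $q=2$. For the upper bound, apply the optimal recovery scheme of [11] to the first $n'=n-\lceil n/s\rceil$ nodes. This is a linear spline interpolant $\mathcal Af$ with the following property. When $\|f^{(s)}\|_\infty\le1$, its error at each point is at most the largest value there of a function in the same class that vanishes at the nodes. By Lemma 3 with $n'$ in place of $n$, this error is at most $2(n')^{-s}Kr$.

Estimate $I(f)$ by $I(\mathcal Af)$ plus the average of $f-\mathcal Af$ over the remaining nodes. This control variate rule has the form (1.1), and its mean-square error is at most $(s/n)E\|f-\mathcal Af\|_2^2$. The limit of $(n/n')^{2s}$ is bounded uniformly in $s\ge2$. Hence (5.4) gives

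$$\limsup_n n^{2s+1}r_n^2(s)\le Cs\,e^{2s(-\Phi+O(\varepsilon))}.$$

For the lower bound, take a rule whose maximal mean-square error $r^2$ is finite. It is almost surely exact for polynomials of degree less than $s$. Its error is therefore $\int\mathcal Kf^{(s)}$, with a random Peano kernel $\mathcal K$ supported in $[0,1]$. Testing with $f^{(s)}(t)=\cos\omega t$ and $\sin\omega t$ gives $E|\widehat{\mathcal K}(\omega)|^2\le2r^2$. Averaging over $\omega$ with the Cauchy density of scale $\ell$, and using Parseval's identity, we obtain

$$r^2\ge\frac1{2\pi\ell}E\int\frac{|\widehat{\mathcal K}(\omega)|^2\,d\omega}{1+\omega^2/\ell^2}=\frac1\ell\,E\sup_{u\in W_2^1(\mathbb R)}\frac{(\int\mathcal Ku)^2}{\|u\|_2^2+\ell^{-2}\|u'\|_2^2}.$$

Choose $u(t)=\chi(t)\,\ell^sF^{(s)}(\ell t)$. Here $F$ is as in (5.5) with $\alpha_b=\int f_b$, and $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,1]$. Since $F$ vanishes at the nodes, $\int\mathcal Ku=\ell^{-1}\|\alpha\|_2^2$. By (5.5), the denominator is at most $Cn^{2s}\ell^{-1}e^{4\varepsilon s}\|\alpha\|_2^2$. Now (4.2) gives $r^2\ge c\,n^{-2s-1}e^{-2s(\Phi+O(\varepsilon))}$. □

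*Proof of Theorem 3.* For $\beta'>0$ put $s=a\beta'n^a$ and $\omega_j=2\pi j/n$. Then $s$ and $\ell$ tend to infinity, and $\log n=o(s)$. Moreover,

$$s\varphi(|\omega_j|)=\beta'|2\pi j|^a,\qquad s\Phi=\beta'[\sigma(q,a)n]^a.$$

After rescaling to period $\ell$, members of $\mathcal H$ have the form $f(x)=\sum_j\alpha_je^{is\omega_jx}$, with squared norm $\sum|\alpha_j|^2/\lambda_j$. The integral to be estimated is $\alpha_0$.

*The upper bound.* Let $\beta'<\beta$. On the unit ball of $\mathcal H$, the Cauchy–Schwarz inequality gives $\sum|\alpha_j|e^{s\varphi(|\omega_j|)}\le C$. Apply Proposition 1 with $A=0$ and with $Y$ so large that $\Gamma(Y)\ge-\varepsilon$.

For real $\omega$, integrate $S(z)e^{is\omega z}$ around the part of $Q$ between the heights $\pm y$, where $y=\min(Y,|\omega|^{a-1})$. We have $|\omega|y\le\varphi(|\omega|)$. By (2.1) and the choice of $Y$, also $|\omega|y-\Gamma(y)\le\varphi(|\omega|)+\varepsilon$. Hence (3.2) gives

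$$\Big|1+\sum_ie^{is\omega x_i}\operatorname{Res}_{x_i}S\Big|\le CVe^{s(\varphi(|\omega|)+\varepsilon)}.$$

Summing the Fourier series, we find $|f(0)|\le CVe^{\varepsilon s}$ for every $f$ in the unit ball that vanishes at the nodes.

Apply this at each of the $n$ points $m\ell/n$, obtaining variables $V_m$ with the same law as $V$. The average of $f$ over these points differs from $\alpha_0$ by at most $Ce^{-s\varphi(2\pi)}\le Ce^{-s\Phi}$. Therefore

$$e_n(X)\le Ce^{\varepsilon s}\max_mV_m+Ce^{-s\Phi},\qquad Ee_n^q(X)\le Cn\,e^{qs(-\Phi+O(\varepsilon))}.$$

*The lower bound.* Let $\beta'>\beta$, and take $f$ from Proposition 2. In $\int f(x)e^{-is\omega x}dx$, move the contour to a component of $\partial D$ on which $|e^{-is\omega z}|=e^{-s|\omega y|}$. By (4.1) and (2.1),

$$\Big|\int f(x)e^{-is\omega x}\,dx\Big|\le Ce^{\varepsilon s-s\varphi(|\omega|)}.$$

The function $\ell\sum_mf(x+m\ell)$ therefore has norm at most $Ce^{\varepsilon s}$ in $\mathcal H$. It vanishes at the nodes and has mean value $\int f$. By (4.2),

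$$Ee_n^q(X)\ge c\,e^{-qs(\Phi+O(\varepsilon))}.$$

Letting $n\to\infty$, then $\varepsilon\to0$, and then $\beta'\to\beta$ in the two bounds proves (1.7). □
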